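\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathrsfs,mathtools,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\law}{\mathscr{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DF}{\mathrm{D}}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\CVaR}{CVaR}

\begin{document}
\title{Lottery averse convex risk functions are differentiable\\ at continuously distributed costs}
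\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk aware minimum principle of Isoh\"at\"al\"a and Haskell assumes that the risk function has a derivative at the total cost. We derive this property from the controller's attitude to randomization. Consider a real-valued, continuous, convex and law invariant risk function on $\Ll^p$, $1\le p<\infty$. We call it lottery averse if it is concave under mixtures of distributions. If it is translation invariant, quasiconcavity suffices, as does concavity among distributions with a common mean. We prove that such a function is G\^ateaux differentiable at every real cost without atoms, and Fr\'echet differentiable there along $\Ll^r$ for all $r>p$. The last statement can fail for $r=p$. For vector valued costs we identify exactly the laws at which all such functions are differentiable, and at any given law we reduce differentiability to a test in one direction. For Lipschitz functions of this class, and costs obeying a power bound on their concentration, we find the optimal H\"older exponent of the derivative. We apply the results to nondegenerate controlled diffusions. In a portfolio allocation problem with a risk function that is concave under mixtures and Lipschitz on $\Ll^1$, they show that a sequence of expected loss problems reaches the optimal risk at a polynomial rate.
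\end{abstract}

\section{Introduction}

Consider a controlled diffusion and its total cost,
\begin{gather}
x_t=x_0+\int_0^t b(s,x_s,\pi_s)\,\dd s+\int_0^t\sigma(s,x_s,\pi_s)\,\dd w_s,\label{eq:sde}\\
C^\pi=\int_0^T c(t,x_t,\pi_t)\,\dd t+g(x_T).\label{eq:cost}
\end{gather}
Here $w$ is a Brownian motion, $\pi_t$ is a probability measure on an action space $\Act$, and a coefficient evaluated at $\pi_t$ means its integral against $\pi_t$. These are the \emph{vague controls} of Isoh\"at\"al\"a and Haskell \cite{IH}, who study the minimization of $\rho(C^\pi)$ for a law invariant risk function $\rho$. Their minimum principle adds one martingale to the classical adjoint processes, the risk adjustment process
\begin{equation}
y_t^{\prime\,\pi}=\EE\bigl[\DF\rho(C^\pi)\bigm|\Ff_t\bigr].\label{eq:adjust}
\end{equation}
This requires a derivative of $\rho$ at one particular random variable, which is not known beforehand. Theorems on the generic differentiability of convex functions \cite{Phelps} cannot supply it. The authors check three examples by hand and ask for wider criteria \cite[Sections 3 and 6]{IH}.

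They also note, as a possible obstacle to minimization, that a convex function of random variables is often \emph{concave} when regarded as a function of laws. Both properties have a plain meaning: averaging two costs helps, and tossing a coin between them does not. We ask whether this second remark settles the first problem. \emph{Must a risk function be differentiable if it is convex in the cost and concave in its law?}

The two properties refer to different linear structures, and conditional value-at-risk has both while having kinks. We show that for real costs such kinks can occur only at laws with atoms. The mechanism is as follows. If $\zeta$ is an independent fair sign, then $X+\zeta Y$ is the lottery between $X+Y$ and $X-Y$, and
\begin{multline}
\frac{\rho(X+Y)+\rho(X-Y)}2-\rho(X)\\
=\underbrace{\frac{\rho(X+Y)+\rho(X-Y)}2-\rho(X+\zeta Y)}_{\text{gain from the lottery}}
+\underbrace{\rho(X+\zeta Y)-\rho(X)}_{\text{price of the noise}}.\label{eq:split}
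\end{multline}
Convexity makes the left side nonnegative, and concavity makes the gain nonpositive. When $X$ has no atoms, law invariance makes the price of the noise vanish to first order.

\paragraph*{Literature review}

Differentiability at a given random variable is known for particular families, through their explicit formulas. These include conditional value-at-risk \cite{Tasche}, distortion risk measures \cite{CD,MM} and one-sided moments \cite{Fischer}. For the maximal correlation with a fixed law, the question is tied to the theorem of Brenier and McCann \cite{Brenier,McCann} on optimal transport maps. Gigli \cite{Gigli} found the exact class of source laws for that theorem, and Alfonsi and Jourdain \cite{AJ} characterized Fr\'echet differentiability of the squared Wasserstein distance. These are the closest precedents for Theorem~\ref{thm:main}, which needs no formula for $\rho$. We use the established link between law invariant convex functions and optimal couplings \cite{Kusuoka,Ruschendorf,PS}. Our quantitative theorem uses a bound on the near-singularities of a convex function of the kind proved by Carlier, Delalande and M\'erigot \cite{CDM}.

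Acciaio and Svindland \cite{AS} studied concavity on laws, and showed that it holds in the comonotone case but not in general. Lacker \cite{Lacker} related it to convexity of information divergences. Delage, Kuhn and Wiesemann \cite{DKW} studied when random decisions reduce risk, and the role of quasiconcavity in that question. Derivatives with respect to the distribution function, a different notion from ours, are treated in \cite{Machina,KSZ}. In control, Bonalli and Bonnet \cite{BB} avoid differentiability by proving a minimum principle with some subgradient of a coherent risk measure. Our results give conditions under which that subgradient is unique and stable. We know of no earlier work deducing differentiability in the cost from concavity in the law.

\paragraph*{Contributions and organization of the paper}

All results concern real-valued, continuous, convex, law invariant functions on $\Ll^p$ with $p<\infty$. (\emph{i}) We characterize concavity on laws in terms of the convex conjugate. (\emph{ii}) Under lottery aversion, a weakening of concavity, we give a necessary and sufficient test for differentiability at any law. The test is always passed precisely at the regular laws, which on the line are those without atoms. (\emph{iii}) For Lipschitz lottery averse functions, at laws with a power bound on their concentration, we prove a H\"older estimate for the derivative with the optimal exponent. (\emph{iv}) Under a nondegeneracy condition on the control problem, we show that lottery aversion makes Eq.~\eqref{eq:adjust} meaningful for every control with cost in $\Ll^p$.

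Section~\ref{sec:model} gives the definitions. Section~\ref{sec:risk} treats subgradients and duality, and Section~\ref{sec:main} contains the main theorems. Examples and the applications to control are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes. The technical proofs are collected in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

Let $(\Omega,\Sigma,\PP)$ be atomless. We write $\Ll^r$ for $\Ll^r(\Omega;\RR^n)$, $\|\cdot\|_r$ for its norm, and $r'$ for the conjugate exponent of $r$. The control problem needs only $n=1$. The law of $X$ is $\law(X)$, and $\Pp^r$ is the set of laws of elements of $\Ll^r$. The Wasserstein distance on $\Pp^r$ is $W_r$. A \emph{sign} is a random variable uniformly distributed on $\{-1,1\}$. Throughout, $p\in[1,\infty)$.

\begin{defn}
A \emph{convex risk function on $\Ll^p$} is a continuous convex map $\rho:\Ll^p\to\RR$ such that $\rho(X)$ depends only on $\law(X)$. We also write $\rho$ for the induced function on $\Pp^p$. It is \emph{translation invariant} if there is a vector $\eta\ne0$ such that $\rho(X+m)=\rho(X)+\eta\cdot m$ for all $X\in\Ll^p$ and $m\in\RR^n$.
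\end{defn}

Monotonicity is not required. Every countable family of random vectors has a copy on $\Omega$. Hence $\rho$ is $W_p$-continuous, and $X\mapsto\rho(\law(X))$ is convex and continuous over any probability space, with the same Lipschitz constant if $\rho$ has one. We therefore enlarge the space freely when we need independent random variables.

\begin{defn}\label{def:averse}
A convex risk function is \emph{lottery averse} if at least one of the following holds.
\begin{itemize}
\item[(A1)] It is concave on $\Pp^p$.
\item[(A2)] It is translation invariant, and $\rho(\theta\mu+(1-\theta)\nu)\ge\rho(\mu)\wedge\rho(\nu)$ for all $\mu,\nu\in\Pp^p$ and $\theta\in[0,1]$.
\item[(A3)] It is translation invariant, and concave on each set of laws with a prescribed mean.
\end{itemize}
\end{defn}

\begin{example}\label{ex:list}
Let $n=1$. Condition (A1) holds for the conditional value-at-risk
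\[
\CVaR_\alpha(X)\deq\min_{m\in\RR}\bigl\{m+\alpha^{-1}\EE[(X-m)_+]\bigr\},\qquad\alpha\in(0,1),
\]
as it does for every convex risk function that is an infimum of expectations. It also holds for the mean-deviation $\EE[X]+\lambda\min_m\|X-m\|_2$, $\lambda>0$. Condition (A2) holds for the shortfall risk defined by $\EE[\ell(X-\rho(X))]=0$, where $\ell$ is convex, strictly increasing, of growth at most $p$, and $\ell(0)=0$. This includes the convex expectiles. Condition (A3) holds for the mean-semideviation $\EE[X]+\lambda\|(X-\EE[X])_+\|_p$.
\end{example}

Next we describe the laws at which we shall differentiate. For $v:\RR^n\to\RR$ and $s>0$, put
\[
\Delta_sv(x)\deq\frac1s\sum_{i=1}^n\bigl[v(x+se_i)+v(x-se_i)-2v(x)\bigr],
\]
where $e_1,\dots,e_n$ is the standard basis.

\begin{defn}
A law $\mu$ on $\RR^n$ is \emph{regular} if every Lipschitz convex function on $\RR^n$ is differentiable $\mu$-almost everywhere. Its \emph{concentration modulus} is $\omega_\mu(s)\deq\sup_v\int\Delta_sv\,\dd\mu$, where $v$ runs over the $1$-Lipschitz convex functions.
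\end{defn}

This is Gigli's class of laws \cite{Gigli}. We need only the following facts about it.

\begin{lem}\label{lem:regular}
(\emph{i}) For $n=1$, a law $\mu$ is regular if and only if it has no atoms, and $\omega_\mu(s)\le2\sup_y\mu([y-s,y+s])$. (\emph{ii}) Absolutely continuous laws are regular. If the density is at most $M_0$ and vanishes outside a coordinate cube of side $l$, then $\omega_\mu(s)\le2nM_0l^{n-1}s$. (\emph{iii}) If $\omega_\mu(s)\to0$ as $s\downarrow0$, then $\mu$ is regular. (\emph{iv}) The convolution of a regular law with any law is regular.
\end{lem}

\section{Risk functions}\label{sec:risk}

\paragraph*{Subgradients and optimal couplings}

In this section $\rho$ is any convex risk function on $\Ll^p$. By standard convex analysis \cite{Phelps}, it is locally Lipschitz, its subdifferentials $\partial\rho(X)\subset\Ll^{p'}$ are nonempty and locally bounded, and
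\begin{equation}
\rho'(X;Y)\deq\lim_{t\downarrow0}\frac{\rho(X+tY)-\rho(X)}t=\max_{D\in\partial\rho(X)}\EE[D\cdot Y].\label{eq:max}
\end{equation}
It is G\^ateaux differentiable at $X$ if and only if $\partial\rho(X)$ has one element, which we then denote by $\DF\rho(X)$. With the conjugate $\rho^*(D)\deq\sup_Y\{\EE[D\cdot Y]-\rho(Y)\}$, we have
\begin{equation}
D\in\partial\rho(X)\iff\EE[D\cdot X]=\rho(X)+\rho^*(D).\label{eq:fenchel}
\end{equation}

A pair $(X,D)\in\Ll^p\times\Ll^{p'}$ is \emph{maximally correlated} if it maximizes $\EE[D\cdot X]$ among pairs with the same marginal laws. We use a classical result \cite[Theorems 4.1 and 5.10]{Villani}, \cite[Theorem 24.8]{Rockafellar}: such a pair exists for any marginals in $\Pp^p$ and $\Pp^{p'}$, and for every such pair there is a proper lower semicontinuous convex function $u$ with $D\in\partial u(X)$ almost surely. The next lemma collects known facts in the form we need.

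\begin{lem}\label{lem:plans}
(\emph{i}) The value $\rho^*(D)$ depends only on $\law(D)$, and the relation $D\in\partial\rho(X)$ depends only on $\law(X,D)$, whatever the probability space. (\emph{ii}) If $D\in\partial\rho(X)$, then $(X,D)$ is maximally correlated. (\emph{iii}) If $(X,D)$ is maximally correlated and $\law(X)$ is regular, then $D$ is almost surely a Borel function of $X$.
\end{lem}

We write $\Gamma(\mu)$ for the set of joint laws of pairs $(X,D)$ with $\law(X)=\mu$ and $D\in\partial\rho(X)$. An element of $\Gamma(\mu)$ is \emph{induced by a map} if it is the law of $(X,f(X))$ for a Borel function $f$.

\paragraph*{Concavity and duality}

Condition (A1) has an exact dual description, which supplies many more examples.

\begin{prop}\label{prop:dual}
For a convex risk function on $\Ll^p$ the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is concave on $\Pp^p$.
\item[(b)] There is a family $\Phi$ of proper lower semicontinuous convex functions on $\RR^n$ such that $\rho^*(D)=\sup_{\varphi\in\Phi}\EE[\varphi(D)]$ for all $D\in\Ll^{p'}$.
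\item[(c)] $\rho^*$ is convex on $\Pp^{p'}$.
\end{itemize}
In particular, a positively homogeneous $\rho$ is concave on $\Pp^p$ if and only if $\partial\rho(0)$ is an intersection of sets $\{D:\EE[\varphi(D)]\le0\}$ with such functions $\varphi$.
\end{prop}

Thus a law invariant coherent risk measure on $\Ll^p$ satisfies (A1) exactly when it is the worst expectation over an intersection of divergence balls.

\section{Differentiability of lottery averse risk functions}\label{sec:main}

\paragraph*{Main results}

Our first theorem decides differentiability at a prescribed law.

\begin{thm}\label{thm:main}
Let $\rho$ be a lottery averse convex risk function on $\Ll^p$, and let $\mu\in\Pp^p$.

(\emph{i}) The following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma(\mu)$ has one element, and this element is induced by a map.
\item[(b)] $\rho$ is G\^ateaux differentiable at every $X$ with law $\mu$.
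\item[(c)] There is an $f\in\Ll^{p'}(\mu;\RR^n)$ such that, for every $X$ with law $\mu$ and every $r\in(p,\infty]$,
\begin{equation}
\rho(X+Y)=\rho(X)+\EE[f(X)\cdot Y]+o(\|Y\|_r)\qquad\text{as }\|Y\|_r\to0.\label{eq:frechet}
\end{equation}
\item[(d)] $\rho(X+t\xi)=\rho(X)+o(t)$ as $t\downarrow0$, where $X$ has law $\mu$, and $\xi$ is independent of $X$ and uniform on $\{-1,1\}^n$.
\end{itemize}

(\emph{ii}) These statements hold whenever $\mu$ is regular. If $\mu$ is not regular, they fail for some convex risk function satisfying (A1).
\end{thm}

The map $f$ is the $\Ll$-derivative in the terminology of \cite{IH}. By Lemma~\ref{lem:plans}(\emph{ii}) it is a selection of the subdifferential of a convex function, so for $n=1$ it is nondecreasing. Statement (d) says that aversion to a small independent risk is not of first order, in the sense of Segal and Spivak \cite{SS}.

The second theorem bounds the remainder in Eq.~\eqref{eq:frechet}. Its Lipschitz hypothesis is automatic when $\rho$ is positively homogeneous. Given a Lipschitz constant $L$, we set $\kappa\deq0$ under (A1) and $\kappa\deq L/|\eta|$ under (A2) or (A3).

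\begin{thm}\label{thm:rate}
Let $\rho$ be a lottery averse convex risk function that is $L$-Lipschitz on $\Ll^p$. Suppose $X\in\Ll^p$ has a law $\mu$ such that
\begin{equation}
\omega_\mu(s)\le(Ms)^\beta\qquad\forall s>0\label{eq:modulus}
\end{equation}
for some $M>0$ and $\beta\in(0,1]$. For $r\in(p,\infty]$, set
\begin{equation}
\gamma\deq\frac{1/p-1/r}{1/\beta+1/r},\qquad K_0\deq4(n+3)(1+\kappa)^2.\label{eq:gamma}
\end{equation}
Then, for every $Y\in\Ll^r$ and every $D\in\partial\rho(X+Y)$,
\begin{gather}
0\le\rho(X+Y)-\rho(X)-\EE[\DF\rho(X)\cdot Y]\le K_0LM^\gamma\|Y\|_r^{1+\gamma},\label{eq:remainder}\\
\|D-\DF\rho(X)\|_{r'}\le4K_0LM^\gamma\|Y\|_r^\gamma.\label{eq:holder}
\end{gather}
\end{thm}

Nothing is assumed about the law of $X+Y$. Example~\ref{ex:sharp} shows that $\gamma$ is optimal for all $p,r,\beta$, already when $n=1$, and that Eq.~\eqref{eq:frechet} can fail for $r=p$. For $p=\beta=1$ and $r=2$ we get $\gamma=1/3$, the exponent found in \cite{CDM} for the pushforward by a fixed optimal transport map.

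A first consequence is that independent noise makes the function differentiable everywhere.

\begin{cor}\label{cor:smooth}
Let $\rho$ be a lottery averse convex risk function on $\Ll^p$, and let $\xi\in\Ll^p$ have a regular law. Define $\rho_\xi(X)\deq\rho(X+\xi)$, with $\xi$ independent of $X$. Then $\rho_\xi$ is continuously Fr\'echet differentiable on $\Ll^r$ for every $r\in(p,\infty)$. If $\rho$ is $L$-Lipschitz, then $|\rho_\xi-\rho|\le L\|\xi\|_p$.
\end{cor}

\begin{proof}
Take $\xi$ independent of the whole original space. The law of $X+\xi$ is regular by Lemma~\ref{lem:regular}(\emph{iv}), so Eq.~\eqref{eq:frechet} gives the Fr\'echet derivative $\EE[\DF\rho(X+\xi)\mid X]$. Its continuity follows from Lemma~\ref{lem:stable} below. The last claim is immediate.
\end{proof}

\begin{rem}
A standard logistic variable $\xi$ satisfies $\EE[(x+\epsilon\xi)_+]=x+\epsilon\ln(1+\mathrm e^{-x/\epsilon})$. The smoothed mean-semideviation of \cite[Definition 5.1]{IH} is therefore $\rho_{\epsilon\xi}$, where $\rho$ is the mean-semideviation on $\Ll^1$. Its differentiability on $\Ll^2$, obtained there by calculation, is the case $p=1$, $r=2$ of the corollary.
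\end{rem}

Theorem~\ref{thm:main} also restricts the Kusuoka representations \cite{Kusuoka} that a lottery averse function can have. Let $Q_X$ denote the quantile function of $X$.

\begin{cor}\label{cor:rigid}
Let $n=1$, and suppose that a convex risk function on $\Ll^p$ has the form
\[
\rho(X)=\max_{j\in J}\Bigl\{\int_0^1\varphi_j(s)Q_X(s)\,\dd s-c_j\Bigr\},
\]
where $J$ is countable, the maximum is attained for every $X$, and each $\varphi_j\in\Ll^{p'}(0,1)$ is nondecreasing. Then $\rho$ is lottery averse if and only if it coincides with a single one of these terms.
\end{cor}

For example, if the maximum of finitely many spectral risk measures is not one of them, then some lottery between two costs is strictly less risky than either cost.

\paragraph*{Proofs of the main results}

We use three lemmas. The first treats the gain in Eq.~\eqref{eq:split}, and is the only place where lottery aversion enters.

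\begin{lem}\label{lem:coin}
Let $\rho$ be lottery averse and $L$-Lipschitz on an open ball containing $X\pm Y$. Let $\zeta$ be a sign independent of $(X,Y)$. There is an $m\in\RR^n$ with $|m|\le\kappa\|Y\|_p$ such that
\[
\tfrac12\rho(X+Y)+\tfrac12\rho(X-Y)\le\rho\bigl(X+\zeta(Y-m)\bigr).
\]
\end{lem}

\begin{proof}
The law of $X+\zeta(Y-m)$ is the equal mixture of the laws of $X_\pm\deq X\pm(Y-m)$. Under (A1), take $m=0$. In the other cases, translation invariance shows that $\rho(X_+)+\rho(X_-)$ does not depend on $m$, and that $|\eta|\le L$. Under (A3), take $m=\EE[Y]$, so that $X_+$ and $X_-$ have equal means. Under (A2), take
\[
m=\frac{\rho(X+Y)-\rho(X-Y)}{2|\eta|^2}\,\eta,
\]
so that $\rho(X_+)=\rho(X_-)$.
\end{proof}

The other two lemmas do not assume lottery aversion. Their proofs, and that of Corollary~\ref{cor:rigid}, are in Appendix~\ref{app:main}.

\begin{lem}\label{lem:stable}
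Let $\rho$ be a convex risk function, and suppose the law of $(X,f(X))$ is the only element of $\Gamma(\law(X))$. If $X_k\to X$ in $\Ll^p$ and $D_k\in\partial\rho(X_k)$, then $D_k\to f(X)$ in $\Ll^{r'}$ for every $r\in(p,\infty]$.
\end{lem}

\begin{lem}\label{lem:noise}
Let $\rho$ be an $L$-Lipschitz convex risk function on $\Ll^p$, and let $X\in\Ll^p$ satisfy Eq.~\eqref{eq:modulus}. For $r\in(p,\infty]$ and every $Z\in\Ll^r$ with $\EE[Z\mid X]=0$,
\[
\rho(X+Z)-\rho(X)\le2(n+3)LM^\gamma\|Z\|_r^{1+\gamma}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We add a fifth statement: (e) every element of $\Gamma(\mu)$ is induced by a map.

\emph{(e) implies (a) and (b).} Let $X$ have law $\mu$, let $Y\in\Ll^p$, and let $\zeta$ be an independent sign. For small $t>0$, Lemma~\ref{lem:coin} applied to $tY$ gives vectors $m_t=O(t)$. Along some sequence $t\downarrow0$, $m_t/t$ converges to a vector $m$. Subtract $\rho(X)$ from the inequality of that lemma, divide by $t$, and use local Lipschitz continuity to get
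\[
\tfrac12\rho'(X;Y)+\tfrac12\rho'(X;-Y)\le\rho'\bigl(X;\zeta(Y-m)\bigr).
\]
By (e), each subgradient at $X$ on the enlarged space is a function of $X$. The right side therefore vanishes by Eq.~\eqref{eq:max}. The left side equals $\frac12\max\EE[(D-\tilde D)\cdot Y]$, the maximum being over $D,\tilde D\in\partial\rho(X)$. Since $Y$ is arbitrary, $\partial\rho(X)$ has one element, which proves (b). Every element of $\Gamma(\mu)$ is the law of some $(X,f(X))$, and then $f(X)\in\partial\rho(X)$ by Lemma~\ref{lem:plans}(\emph{i}). This proves (a).

\emph{(a) implies (c).} Let $\|Y_k\|_r\to0$ and choose $D_k\in\partial\rho(X+Y_k)$. The subgradient inequalities at the two points give
\[
0\le\rho(X+Y_k)-\rho(X)-\EE[f(X)\cdot Y_k]\le\|D_k-f(X)\|_{r'}\|Y_k\|_r,
\]
and Lemma~\ref{lem:stable} applies.

\emph{Each of (b) and (c) implies (d).} Either one makes the even function $t\mapsto\rho(X+t\xi)$ differentiable at zero.

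\emph{(d) implies (e).} Let $D\in\partial\rho(X)$, and let $\tilde D$ be a conditionally independent copy of $D$ given $X$. Fix $i$, and let $\xi_i$ be the sign of $D_i-\tilde D_i$, with ties broken by an independent sign. Let the other coordinates of $\xi$ be further independent signs. By conditional symmetry, $\xi$ is uniform on $\{-1,1\}^n$ and independent of $X$. Since $D$ is still a subgradient on the enlarged space,
\[
\rho(X+t\xi)-\rho(X)\ge t\,\EE[D\cdot\xi]=\tfrac t2\,\EE|D_i-\tilde D_i|.
\]
So (d) forces $D=\tilde D$ almost surely, which means that $D$ is a function of $X$. Part (\emph{i}) is proved.

If $\mu$ is regular, (e) holds by Lemma~\ref{lem:plans}(\emph{ii}, \emph{iii}). Otherwise, take a Lipschitz convex $v$ that is not differentiable on a set of positive $\mu$-measure, and put $\rho(X)=\EE[v(X)]$. We always have $v'(x;h)+v'(x;-h)\ge0$. At a point of nondifferentiability the inequality is strict for some $h\in\{-1,1\}^n$, because these vectors span $\RR^n$. Hence $\rho'(X;\xi)=\EE[v'(X;\xi)]>0$, and (d) fails.
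\end{proof}

\begin{rem}\label{rem:converse}
The argument also describes what happens without lottery aversion. If $\rho$ is any convex risk function and $\law(X)$ is regular, then $\rho'(X;\zeta Y)=0$. By Eq.~\eqref{eq:split},
\[
\lim_{t\downarrow0}\frac{\rho(X+tY)+\rho(X-tY)-2\rho(X+t\zeta Y)}t=\max_{D,\tilde D\in\partial\rho(X)}\EE[(D-\tilde D)\cdot Y].
\]
At a regular law, a kink is thus equivalent to a first order gain from randomization.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The derivative exists by Lemma~\ref{lem:regular}(\emph{iii}) and Theorem~\ref{thm:main}. Let $R(Y)\ge0$ be the remainder in Eq.~\eqref{eq:remainder}. By Lemma~\ref{lem:coin},
\[
R(Y)\le R(Y)+R(-Y)\le2\bigl[\rho(X+Z)-\rho(X)\bigr],\qquad Z\deq\zeta(Y-m).
\]
Here $\EE[Z\mid X]=0$ and $\|Z\|_r\le(1+\kappa)\|Y\|_r$. As $\gamma\le1$, Lemma~\ref{lem:noise} gives Eq.~\eqref{eq:remainder}. For $Y\ne0$ and any $H$ with $\|H\|_r=\|Y\|_r$, the subgradient inequality at $X+Y$ gives
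\[
\EE[(D-\DF\rho(X))\cdot H]\le R(Y+H)-R(Y)\le K_0LM^\gamma(2\|Y\|_r)^{1+\gamma}.
\]
Taking the supremum over $H$ proves Eq.~\eqref{eq:holder}. For $Y=0$ that inequality is the uniqueness of the subgradient.
\end{proof}

\section{Examples, controlled diffusions and a portfolio allocation problem}\label{sec:examples}

\paragraph*{Risk functions}

From now on $n=1$. We first check that the estimates cannot be improved.

\begin{example}\label{ex:sharp}
Let $U$ be uniform on $(0,1)$ and let $X=-U^{1/\beta}$. An interval of length $s$ has probability at most $s^\beta$, so Eq.~\eqref{eq:modulus} holds for some $M$. The function $\rho(V)=\|V_+\|_p$ is convex, $1$-Lipschitz on $\Ll^p$, and satisfies (A1). It is minimized at $X$, so $\DF\rho(X)=0$. For $\theta\in(0,1)$ and $Y=2\theta^{1/\beta}\mathbf 1_{\{U\le\theta\}}$,
\[
\|Y\|_r=2\theta^{1/\beta+1/r},\qquad\rho(X+Y)-\rho(X)\ge\theta^{1/\beta+1/p}=\bigl(\|Y\|_r/2\bigr)^{1+\gamma}.
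\]
Letting $\theta\downarrow0$ rules out a larger exponent in Eq.~\eqref{eq:remainder}, and hence also in Eq.~\eqref{eq:holder}. The same calculation with $r=p$ shows that $\rho$ is not Fr\'echet differentiable at $X$ on $\Ll^p$.

Coherent risk measures attain the bound too. For $\theta<1/2$, the function $\CVaR_\theta$ is Lipschitz on $\Ll^p$ with $L=\theta^{-1/p}$, and its derivative at $X$ is $\theta^{-1}\mathbf 1_{\{U\le\theta\}}$. For $Y=2(2\theta)^{1/\beta}\mathbf 1_{\{\theta<U\le2\theta\}}$ the remainder is at least $(2\theta)^{1/\beta}$. This is a multiple of $L\|Y\|_r^{1+\gamma}$ by a positive factor independent of $\theta$.
\end{example}

\paragraph*{Controlled diffusions}

To apply Theorem~\ref{thm:main} to Eq.~\eqref{eq:cost}, we must exclude atoms for controls that are merely progressively measurable. Estimates of the following kind go back at least to McNamara \cite{McNamara}. We include a proof by a Gaussian barrier.

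\begin{lem}\label{lem:ito}
Let $S$ be a real It\^o process on $[0,T]$ with drift $\mathsf b_t$ and variance rate $\mathsf a_t$.

(\emph{i}) Suppose $|\mathsf b_t|\le B$ and $0<\underline a\le\mathsf a_t\le\bar a$. Then $\law(S_T)$ has support $\RR$. For each $\beta\in(0,\underline a/\bar a)$ there is a $K$, depending only on $\beta,B,\underline a,\bar a,T$, such that $\PP(|S_T-y|\le s)\le Ks^\beta$ for all $y\in\RR$ and $s>0$.

(\emph{ii}) Suppose only that, almost surely, $|\mathsf b_t|$, $\mathsf a_t$ and $1/\mathsf a_t$ are bounded on some random left neighborhood of $T$. Then $\law(S_T)$ has no atoms.
\end{lem}

\begin{prop}\label{prop:control}
Let the state space be $\RR^{d_x}$. Suppose $\Act$ is compact, $b,\sigma,c$ are continuous, and $g$ is twice continuously differentiable with at most countably many critical points. Suppose also that $\sigma(T,x,\pi)$ has rank $d_x$ for every $x$ and every probability measure $\pi$ on $\Act$. Then $\law(C^\pi)$ has no atoms, for every solution of Eq.~\eqref{eq:sde}. Consequently, if $\rho$ is a lottery averse convex risk function on $\Ll^p$ and $C^\pi\in\Ll^p$, then Eq.~\eqref{eq:frechet} holds at $C^\pi$, and the risk adjustment process \eqref{eq:adjust} is uniquely defined.
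\end{prop}

Assumption 3.10 of \cite{IH} asks for differentiability on an open set of laws, which we do not assert for $\rho$ itself. The variational inequality behind their minimum principle \cite[Lemma 4.11]{IH} uses only the expansion at the optimal cost. Proposition~\ref{prop:control} supplies that expansion when their integrability conditions hold with some exponent $r>p$. The smoothed functions of Corollary~\ref{cor:smooth} satisfy their assumption on $\Ll^r$ as it stands.

\paragraph*{Portfolio allocation problem}

We return to the allocation problem of \cite[Section 5]{IH}, posed here on the augmented filtration of a fixed scalar Brownian motion. The fraction $\phi$ of wealth held in the stock lies in $\Act=[\underline\phi,\bar\phi]$, where $0<\underline\phi<\bar\phi<\infty$. The logarithm of wealth starts from a constant and follows
\[
\dd x_t^\pi=\int_\Act\Bigl[r_0+(\mu_0-r_0)\phi-\tfrac12\sigma_0^2\phi^2\Bigr]\pi_t(\dd\phi)\,\dd t+\sigma_0\int_\Act\phi\,\pi_t(\dd\phi)\,\dd w_t,
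\]
with $\sigma_0>0$. The cost is $C^\pi=-x_T^\pi$. Proposition~\ref{prop:control} applies, so for lottery averse $\rho$ we may define $z^{\prime\,\pi}$ by $\dd y_t^{\prime\,\pi}=z_t^{\prime\,\pi}\,\dd w_t$.

\begin{prop}\label{prop:portfolio}
Let $\rho$ be a lottery averse convex risk function on $\Ll^p$.

(\emph{i}) A control $\pi$ is optimal if and only if, for almost every $(t,\omega)$, the measure $\pi_t$ is carried by the maximizers over $\Act$ of
\[
h_t(\phi)\deq y_t^{\prime\,\pi}\bigl[(\mu_0-r_0)\phi-\tfrac12\sigma_0^2\phi^2\bigr]+\sigma_0z_t^{\prime\,\pi}\phi.
\]

(\emph{ii}) Suppose $\rho$ is Lipschitz. Let $r\in(p,\infty)$ and $0<\beta<(\underline\phi/\bar\phi)^2$, and define $\gamma$ by Eq.~\eqref{eq:gamma}. There is a $K$ such that, for all controls $\pi$ and $q$,
\[
\Bigl\|\sup_{t\le T}|y_t^{\prime\,\pi}-y_t^{\prime\,q}|\Bigr\|_{r'}+\Bigl\|\Bigl(\int_0^T|z_t^{\prime\,\pi}-z_t^{\prime\,q}|^2\,\dd t\Bigr)^{1/2}\Bigr\|_{r'}\le K\|C^\pi-C^q\|_r^\gamma.
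\]

(\emph{iii}) Suppose $\rho$ is Lipschitz on $\Ll^1$ and satisfies (A1). For each control $\pi$ there is a unique convex $u_\pi:\RR\to\RR$ with $u_\pi(0)=0$ and $u_\pi'(C^\pi)=\DF\rho(C^\pi)$. Start from any control $\pi^0$, and let $\pi^{k+1}$ minimize $q\mapsto\EE[u_{\pi^k}(C^q)]$ to within $(k+2)^{-2}$. Then
\[
\rho(C^{\pi^k})-\inf_q\rho(C^q)=O(k^{-\gamma})\qquad\text{for every }\gamma<(\underline\phi/\bar\phi)^2.
\]
\end{prop}

Where $y_t^{\prime\,\pi}>0$, the maximizer in (\emph{i}) is the point of $\Act$ nearest to $(\mu_0-r_0+\iota_t)/\sigma_0^2$, with the risk premium $\iota_t=\sigma_0z_t^{\prime\,\pi}/y_t^{\prime\,\pi}$ of \cite[Proposition 5.5]{IH}. On that set, their formula therefore holds for all the risk functions of Example~\ref{ex:list}, without smoothing.

In (\emph{iii}), $u_\pi$ is a local utility in the sense of Machina \cite{Machina}, and each step is a risk neutral problem. The scheme is a majorization method, and the final recursion in its proof is standard \cite{Mairal}. Concavity provides the majorant, and Theorem~\ref{thm:rate} shows that it is tangent to $\rho$ uniformly over all controls.

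\begin{example}
Without lottery aversion, the optimal cost can lie at a kink. Let $C^*$ be the cost of the constant allocation that minimizes $\EE[C^\pi]$. It is a nondegenerate Gaussian variable. Put $c_0=\CVaR_{1/2}(C^*)-\EE[C^*]$ and
\[
\rho(X)=\max\bigl\{\EE[X]+c_0,\ \CVaR_{1/2}(X)\bigr\}.
\]
This convex risk function is monotone, translation invariant and Lipschitz on $\Ll^1$, and $C^*$ minimizes it over all attainable costs. Both $1$ and $2\cdot\mathbf 1_{\{C^*>\EE[C^*]\}}$ are subgradients at $C^*$.
\end{example}

\section{Conclusions}\label{sec:concl}

A finite continuous convex risk function on $\Ll^p$, $p<\infty$, can fail to be G\^ateaux differentiable for two reasons. The law of the cost may be irregular, or randomization may bring a gain of first order (Remark~\ref{rem:converse}). The nondegeneracy conditions of Proposition~\ref{prop:control} remove the first cause, and lottery aversion removes the second. Both can be checked before the optimal control is known.

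Our arguments use finiteness on $\Ll^p$, so they do not cover risk functions whose natural domain is an exponential Orlicz space. We have also not determined whether the iteration of Proposition~\ref{prop:portfolio}(\emph{iii}) converges under (A2) or (A3), or whether its rate is optimal.

\appendix

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
A convex function on $\RR$ has at most countably many kinks, and $x\mapsto|x-y|$ has one at $y$. This proves the first claim of (\emph{i}). If $v$ is convex and $1$-Lipschitz on $\RR$, then $v''$ is a measure of mass at most $2$, and
\[
v(x+s)+v(x-s)-2v(x)=\int(s-|x-y|)_+\,v''(\dd y).
\]
Integrating against $\mu$ gives the bound in (\emph{i}). The Lebesgue integral of this expression is at most $2s^2$, and applying this along coordinate lines gives the bound in (\emph{ii}). Absolutely continuous laws are regular by Rademacher's theorem.

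For (\emph{iii}), recall that a convex function is differentiable wherever all its partial derivatives exist. Thus $\lim_{s\downarrow0}\Delta_sv(x)>0$ at each point of nondifferentiability, and Fatou's lemma applies. Item (\emph{iv}) follows from Fubini's theorem, since translates of a Lipschitz convex function are Lipschitz and convex.
\end{proof}

\subsection{Proofs for Section 3}

For a proper lower semicontinuous convex function $u$ on $\RR^n$ with conjugate $u^*$, define
\[
u_K(x)\deq\sup_{|d|\le K}\{d\cdot x-u^*(d)\}\le u(x).
\]
If $d\in\partial u(x)$ and $|d|\le K$, then $u_K(y)\ge u(x)+d\cdot(y-x)$ for all $y$. In that case $u_K$ is finite, convex and $K$-Lipschitz, and
\begin{equation}
u_K(x)=u(x),\qquad d\in\partial u_K(x).\label{eq:trunc}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:plans}]
(\emph{i}) Given $(D,Y)$, let $Y_1,Y_2,\dots$ be conditionally independent copies of $Y$ given $D$. Their averages converge to $\EE[Y\mid D]$ in $\Ll^p$, so convexity and continuity give $\rho(\EE[Y\mid D])\le\rho(Y)$. The supremum defining $\rho^*(D)$ may therefore be restricted to Borel functions of $D$, and it depends only on $\law(D)$. The second claim follows from Eq.~\eqref{eq:fenchel}.

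(\emph{ii}) If $(\tilde X,\tilde D)$ has the same marginals as $(X,D)$, then
\[
\EE[\tilde D\cdot\tilde X]\le\rho(\tilde X)+\rho^*(\tilde D)=\rho(X)+\rho^*(D)=\EE[D\cdot X].
\]

(\emph{iii}) Choose $u$ with $D\in\partial u(X)$. By regularity, almost surely $u_K$ is differentiable at $X$ for all large integers $K$. By Eq.~\eqref{eq:trunc}, $D=\lim_{K\to\infty}\nabla u_K(X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Assume (a). Pair the signed measures having a finite $p$th moment with the continuous functions of growth at most $p$. In the resulting weak topology $\Pp^p$ is closed, and the induced topology on it is that of $W_p$ \cite[Theorem 6.9]{Villani}. Extended by $-\infty$, the function $\rho$ is concave and upper semicontinuous, so it is the infimum of its continuous affine majorants. Absorbing the constants, we obtain a family $\mathcal V$ of continuous functions of growth at most $p$ with $\rho(Y)=\inf_{v\in\mathcal V}\EE[v(Y)]$. Hence
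\[
\rho^*(D)=\sup_{v\in\mathcal V}\sup_Y\EE[D\cdot Y-v(Y)]=\sup_{v\in\mathcal V}\EE[v^*(D)].
\]
To see the last equality, take a dense sequence $(y_j)$ in $\RR^n$. The integrable variable $\max_{j\le k}\{D\cdot y_j-v(y_j)\}$ is realized by a simple $Y$, and it increases to $v^*(D)$. Each $v^*$ is proper because $\rho^*$ is finite somewhere. This proves (b).

Statement (b) implies (c), since a supremum of affine functions of the law is convex.

Assume (c). Take $D_i\in\partial\rho(X_i)$ for $i=1,2$, and let the law of $(X,D)$ be the mixture of the laws of $(X_i,D_i)$ with weights $\theta_1,\theta_2$. Then
\[
\rho(X)\ge\EE[D\cdot X]-\rho^*(D)\ge\sum_i\theta_i\bigl(\EE[D_i\cdot X_i]-\rho^*(D_i)\bigr)=\sum_i\theta_i\rho(X_i),
\]
which is (a).

If $\rho$ is positively homogeneous, $\rho^*$ is zero on $\partial\rho(0)$ and infinite elsewhere. Then (b) gives the stated description of $\partial\rho(0)$, and that description gives (c).
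\end{proof}

\subsection{Proofs for Section 4}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The sequence $(D_k)$ is bounded in $\Ll^{p'}$, so the laws of $(X_k,D_k)$ are tight. Along any weakly convergent subsequence, Skorokhod's theorem gives copies $(\tilde X_k,\tilde D_k)$ converging almost surely to some $(\tilde X,\tilde D)$ with $\law(\tilde X)=\law(X)$. Since the $\Ll^p$ norms converge, $\tilde X_k\to\tilde X$ in $\Ll^p$. Since $p'>1$, $\tilde D_k\to\tilde D$ in the weak-$*$ topology of $\Ll^{p'}$. By Lemma~\ref{lem:plans}(\emph{i}),
\[
\rho(Y)\ge\rho(\tilde X_k)+\EE[\tilde D_k\cdot(Y-\tilde X_k)]\qquad\forall Y\in\Ll^p.
\]
Passing to the limit gives $\tilde D\in\partial\rho(\tilde X)$. By hypothesis the limit law is that of $(X,f(X))$. Thus the whole sequence $(X,D_k)$ converges in law to $(X,f(X))$.

For any continuous $\psi:\RR^n\to\RR^n$ it follows that
\[
\limsup_{k\to\infty}\EE\bigl[|D_k-f(X)|\wedge1\bigr]\le2\,\EE\bigl[|f(X)-\psi(X)|\wedge1\bigr].
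\]
The right side can be made arbitrarily small, so $D_k\to f(X)$ in probability. Boundedness in $\Ll^{p'}$ and the inequality $r'<p'$ give convergence in $\Ll^{r'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $t=\|Z\|_r$. If $Mt\ge1$, the claim follows from the Lipschitz bound, so assume $0<Mt<1$.

Choose $D\in\partial\rho(X+Z)$, so that $\|D\|_{p'}\le L$. Since $\law(X)$ is regular, Lemma~\ref{lem:plans}(\emph{iii}) provides a function $G$ of $X$ that has the law of $D$ and is maximally correlated with $X$. Choose $u$ with $G\in\partial u(X)$. Both $u$ and $u^*$ have affine minorants, and $u(X)+u^*(G)=G\cdot X$. Hence $u(X)$, $u^*(G)$ and $u^*(D)$ are integrable. We have
\[
\rho(X+Z)=\EE[D\cdot(X+Z)]-\rho^*(D),\qquad\rho(X)\ge\EE[G\cdot X]-\rho^*(D).
\]
Using $\EE[u^*(G)]=\EE[u^*(D)]$ and $\EE[G\cdot Z]=0$, we obtain
\begin{equation}
\rho(X+Z)-\rho(X)\le\EE[\Theta],\qquad\Theta\deq D\cdot(X+Z)-u^*(D)-u(X)-G\cdot Z.\label{eq:Theta}
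\end{equation}
Define $\theta\in(0,1)$ by $Mt=\theta^{1/\beta+1/r}$, and set
\[
s=\sqrt n\,t\,\theta^{-1/r},\qquad K=L\theta^{-1/p'},\qquad A=\{|D|\le K,\ |G|\le K\}.
\]
Markov's inequality gives $\PP(A^c)\le2\theta$ and $\PP(|Z|>s/\sqrt n)\le\theta$. If $p'=\infty$ or $r=\infty$, the corresponding event is null.

On $A^c$ we use Fenchel's inequality, which gives $\Theta\le(D-G)\cdot Z$. By H\"older's inequality,
\begin{equation}
\EE[\Theta\mathbf 1_{A^c}]\le2Lt\,(2\theta)^{1/p-1/r}\le4Lt\,\theta^{1/p-1/r}.\label{eq:bad}
\end{equation}

Since $K\ge L$, the event $\{|G|\le K\}$ has positive probability, and so $u_K$ is finite. On $A$, Eq.~\eqref{eq:trunc} and the definition of $u_K$ give $\Theta\le B(Z)$, where
\[
B(h)\deq u_K(X+h)-u_K(X)-G\cdot h.
\]
There the function $B$ is convex and satisfies $0\le B(h)\le2K|h|$. If $|h|\le s/\sqrt n$, then $h$ is a convex combination of $0$ and of points $\pm se_i$ carrying the weights $|h_i|/s$. In that case
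\[
B(h)\le\sum_{i=1}^n\frac{|h_i|}s\bigl[B(se_i)+B(-se_i)\bigr]\le|h|\,\Delta_su_K(X).
\]
It follows that on $A$,
\[
\Theta\le|Z|\bigl(\Delta_su_K(X)+2K\mathbf 1_{\{|Z|>s/\sqrt n\}}\bigr).
\]
Now $0\le\Delta_su_K\le2nK$, and Eq.~\eqref{eq:modulus} gives $\EE[\Delta_su_K(X)]\le K(Ms)^\beta\le\sqrt n\,K\theta$. Therefore $\|\Delta_su_K(X)\|_{r'}\le2nK\theta^{1/r'}$, and
\begin{equation}
\EE[\Theta\mathbf 1_A]\le(2n+2)Kt\,\theta^{1/r'}=(2n+2)Lt\,\theta^{1/p-1/r}.\label{eq:good}
\end{equation}
Since $\theta^{1/p-1/r}=(Mt)^\gamma$, Eqs.~\eqref{eq:Theta}, \eqref{eq:bad} and \eqref{eq:good} prove the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Let $U$ be uniform on $(0,1)$. By the Hardy--Littlewood inequality, $\int_0^1\varphi_jQ_X\,\dd s$ is the maximal correlation between $\law(X)$ and $\law(\varphi_j(U))$. Mixing couplings shows that it is concave in $\law(X)$. A single term is therefore lottery averse.

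Conversely, let $\rho$ be lottery averse, and let $\mathcal Q$ be the convex set of strictly increasing functions in $\Ll^p(0,1)$. For $Q\in\mathcal Q$, the variable $Q(U)$ has no atoms. If $j$ attains the maximum at $Q(U)$, then $\rho(Y)\ge\EE[\varphi_j(U)Y]-c_j$ for all $Y$, with equality at $Q(U)$. By Theorem~\ref{thm:main}, $\DF\rho(Q(U))=\varphi_j(U)$, and moreover $c_j=\rho^*(\varphi_j(U))$.

By Lemma~\ref{lem:stable}, the map $Q\mapsto\DF\rho(Q(U))$ is continuous from $\mathcal Q$ to $\Ll^1$. Its image is connected and countable, so it is a single point. Equation~\eqref{eq:fenchel} now shows that $\rho$ agrees with one fixed term on $\mathcal Q$. As $\mathcal Q$ is dense among quantile functions, they agree everywhere.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
(\emph{i}) For $\alpha,k,s>0$ and $y\in\RR$, put
\[
\tau=T-t+s^2,\qquad\Psi_t=\tau^{-\alpha}\exp\Bigl(-\frac{(S_t-y)^2}{2k\tau}\Bigr),\qquad H_t=\frac{S_t-y}{k\tau}.
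\]
The process $\Psi$ is bounded. By It\^o's formula, its drift is $\Psi_t$ times
\begin{equation}
\frac1\tau\Bigl(\alpha-\frac{\mathsf a_t}{2k}\Bigr)+\frac{\mathsf a_t-k}2H_t^2-\mathsf b_tH_t.\label{eq:barrier}
\end{equation}
Take $\alpha=\beta/2$ and $k=\underline a/\beta>\bar a$. Then \eqref{eq:barrier} is at most $c_1\deq B^2/(2(k-\bar a))$, so $\EE[\Psi_T]\le\mathrm e^{c_1T}T^{-\beta/2}$. On $\{|S_T-y|\le s\}$ we have $\Psi_T\ge s^{-\beta}\mathrm e^{-1/(2k)}$. This proves the bound.

Take instead $\alpha=\bar a/\underline a$ and $k=\underline a/2$. Then \eqref{eq:barrier} is at least $-B^2/\underline a$, so $\EE[\Psi_T]\ge\mathrm e^{-B^2T/\underline a}\,\EE[\Psi_0]$. The right side has a positive limit as $s\downarrow0$. If $y$ were outside the support of $\law(S_T)$, the left side would tend to zero.

(\emph{ii}) For an integer $j>1/T$, let $E_j$ be the event that $|\mathsf b_t|$, $\mathsf a_t$ and $1/\mathsf a_t$ are at most $j$ for almost all $t\in[T-1/j,T]$. Define $\tilde S$ on this interval, starting from $S_{T-1/j}$. Give it the coefficients of $S$ at times when the three bounds hold, and zero drift and a fixed unit diffusion vector at other times. By (\emph{i}), $\tilde S_T$ has no atoms. It equals $S_T$ almost surely on $E_j$, and the union of the events $E_j$ has probability one.
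\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:control}]
The probability measures on $\Act$ form a compact set, and the averaged coefficients are jointly continuous. Hence, almost surely, the coefficients are bounded along the path, and the smallest eigenvalue of $\sigma\sigma^\top(t,x_t,\pi_t)$ is bounded away from zero near $T$. By Lemma~\ref{lem:ito}(\emph{ii}), the first coordinate of $x_T$ has no atoms. Thus $x_T$ almost surely avoids the critical points of $g$.

The process $S_t=g(x_t)+\int_0^tc(s,x_s,\pi_s)\,\dd s$ has variance rate $|\nabla g(x_t)\sigma(t,x_t,\pi_t)|^2$. By the preceding paragraph and It\^o's formula, it also satisfies the hypothesis of Lemma~\ref{lem:ito}(\emph{ii}). So $C^\pi=S_T$ has no atoms, and Theorem~\ref{thm:main} gives the rest.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:portfolio}]
The map $\pi\mapsto C^\pi$ is affine, and its range is bounded in $\Ll^r$ for every finite $r$. By Lemmas~\ref{lem:ito}(\emph{i}) and \ref{lem:regular}(\emph{i}), all costs have full support. For each $\beta<(\underline\phi/\bar\phi)^2$ they also satisfy Eq.~\eqref{eq:modulus} with a common $M$.

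(\emph{i}) By convexity and G\^ateaux differentiability, $\pi$ is optimal if and only if $\EE[\DF\rho(C^\pi)(C^q-C^\pi)]\ge0$ for every $q$. It\^o's product rule gives
\[
\EE[\DF\rho(C^\pi)(C^q-C^\pi)]=\EE\int_0^T\!\!\int_\Act h_t(\phi)\,(\pi_t-q_t)(\dd\phi)\,\dd t.
\]
The stochastic integrals have zero mean by the Burkholder--Davis--Gundy and H\"older inequalities, since $p'>1$ and the states have all moments. Comparing with $q_t$ equal to the Dirac measure at the smallest maximizer of $h_t$ proves the claim.

(\emph{ii}) Apply Eq.~\eqref{eq:holder}, followed by the Doob and Burkholder--Davis--Gundy inequalities in $\Ll^{r'}$.

(\emph{iii}) Let $L$ be the Lipschitz constant, $X=C^\pi$, $\mu=\law(X)$ and $D=\DF\rho(X)$. On the signed measures of zero mass and finite first moment, consider the Kantorovich--Rubinstein norm, for which $\|\nu-\mu\|=W_1(\nu,\mu)$. The function $\nu-\mu\mapsto\rho(\nu)-\rho(\mu)$ is concave on $\Pp^1-\mu$ and is dominated by $L\|\cdot\|$. The sandwich form of the Hahn--Banach theorem gives a linear functional $\Lambda$ between them. The function $u(x)\deq\Lambda(\delta_x-\delta_0)$ is $L$-Lipschitz. Since finitely supported laws are dense, $\Lambda(\nu-\mu)=\int u\,\dd(\nu-\mu)$. Consequently,
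\begin{equation}
\EE[D(Y-X)]\le\rho(Y)-\rho(X)\le\EE[u(Y)-u(X)]\qquad\forall Y\in\Ll^1.\label{eq:sandwich}
\end{equation}
Take $Y=y\mathbf 1_A+X\mathbf 1_{A^c}$ for rational $y$ and arbitrary events $A$. It follows that, almost surely, $u(y)\ge u(X)+D(y-X)$ for all $y$. As $\mu$ has full support, $u$ has supporting lines at a dense set of points. Their supremum is a Lipschitz convex function equal to $u$ on that set, so $u$ is convex. Since $X$ has no atoms, $u'(X)=D$. Two convex functions whose derivatives agree on a dense set differ by a constant, so $u_\pi=u$ is unique.

Write $C_k=C^{\pi^k}$, $u_k=u_{\pi^k}$ and $\varepsilon_k=\rho(C_k)-\inf_q\rho(C^q)$. Fix $r\in(1,\infty)$ and $\beta<(\underline\phi/\bar\phi)^2$, and let $\gamma$ be given by Eq.~\eqref{eq:gamma} with $p=1$. For any control $q$ and $t\in[0,1]$, the cost $C_k+t(C^q-C_k)$ is attainable. Use Eq.~\eqref{eq:sandwich} and the choice of $\pi^{k+1}$, and then apply Eq.~\eqref{eq:remainder} to the $L$-Lipschitz lottery averse function $Y\mapsto\EE[u_k(Y)]$. This gives
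\begin{align*}
\rho(C_{k+1})-\rho(C_k)&\le\EE\bigl[u_k(C_k+t(C^q-C_k))-u_k(C_k)\bigr]+(k+2)^{-2}\\
&\le t\,\EE[\DF\rho(C_k)(C^q-C_k)]+Kt^{1+\gamma}+(k+2)^{-2}\\
&\le t\bigl(\rho(C^q)-\rho(C_k)\bigr)+Kt^{1+\gamma}+(k+2)^{-2},
\end{align*}
where $K$ does not depend on $k$, $q$ or $t$. Take the infimum over $q$ and set $t=2/(k+2)$. Then
\[
(k+1)(k+2)\,\varepsilon_{k+1}\le k(k+1)\,\varepsilon_k+(4K+1)(k+2)^{1-\gamma}.
\]
Summing yields $\varepsilon_k\le(4K+1)(k+1)^{-\gamma}$ for $k\ge1$. Finally, $\gamma\to\beta$ as $r\to\infty$, and $\beta$ may be taken arbitrarily close to $(\underline\phi/\bar\phi)^2$.
\end{proof}

\end{document}
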